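# Short Convergence Proof and a Scaling Safeguard for a Nonsmooth Variable Metric Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given that the cluster points of the variable metric method of Vlček and Lukšan are stationary, for a locally Lipschitz function with a bounded level set and finite line searches. For the unchanged method, the proof needs a condition on the matrix scaling which the original proof uses tacitly. An example shows that the theorem is false without it. A one-line safeguard enforces the condition, and the theorem then holds under its original hypotheses alone.

**Key Words.** Nonsmooth minimization, variable metric methods, subgradient aggregation, null steps, global convergence.

## 1. Introduction

We consider the variable metric (VM) method of Vlček and Lukšan (Ref. 1) for the minimization of a locally Lipschitz function $f:\mathbb R^N\to\mathbb R$. A point $x$ is stationary if $0\in\partial f(x)$, where $\partial f$ is the Clarke subdifferential. We need only its basic properties (Ref. 2, Propositions 2.1.2 and 2.1.5): the set $\partial f(x)$ is nonempty, convex, and compact, its elements are bounded in norm by any Lipschitz constant of $f$ near $x$, and the mapping $\partial f$ is upper semicontinuous.

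The method combines VM updates with the null steps, aggregation, and locality measures of bundle methods (Ref. 3). The main result of Ref. 1, its Theorem 3.2, asserts that all cluster points of the iterates are stationary if the initial level set is bounded and the line searches are finite. The proof there rests on six lemmas, one of them taken from Ref. 4. It expands the aggregate subgradient in past subgradients, shortens the expansion by the Carathéodory theorem, and passes to the limit along nested subsequences. The matrices are controlled through their traces. The analyses of the limited memory method (Ref. 5) and of a Riemannian version (Ref. 6) adapt this scheme, and we know of no shorter one.

Our proof uses two observations instead. First, near a nonstationary point, all the pairs entering the aggregation lie in one half-space that misses the origin. The aggregate lies there as well, so no multipliers or subsequences are needed. Second, the matrices need not be bounded. They plainly grow at most linearly during null steps, and this suffices because the harmonic series diverges.

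Several ingredients are borrowed. Separating nearby subgradients from zero is familiar from methods of Goldstein type (Ref. 7). The estimate along a segment in Lemma 3.3 goes back to Wolfe (Ref. 8), and linear growth of matrices was exploited by Powell for trust region methods (Ref. 9). Lemma 3.1 is standard. The descent estimate and the induction in part (i) of the proof of Lemma 3.3 are adapted from Ref. 1.

One qualification is unavoidable: **read literally, Theorem 3.2 of Ref. 1 is false.** The proof of Lemma 3.6 in that paper takes a matrix to be unchanged when its update is skipped, although the algorithm may still scale it down. We isolate what is needed at this point as Condition (S). We prove the theorem for the unchanged algorithm under (S), which holds in particular if there are infinitely many descent steps or if the scaling acts only finitely often. We also prove it with no additional hypothesis after a one-line change in the scaling.

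Section 2 states the method and Section 3 gives the proof. Section 4 describes the safeguard, and Section 5 contains the counterexample.

## 2. Description of the Method

We write $f_k=f(x_k)$ and use the Euclidean norm. For symmetric matrices, $A\preceq B$ and $A\prec B$ mean that $B-A$ is positive semidefinite and positive definite, respectively.

The following is Algorithm 2.1 of Ref. 1, with the same numbering of steps. The scaled matrix in Step 2 receives its own name $\hat H_k$. The initial stepsizes and the decision in Step 8 are left arbitrary, so the particular rules of Ref. 1 are included.

**Algorithm 2.1.**

**Data.** Numbers $\varrho,t_{\rm aux}\in(0,1)$, $D,\gamma>0$, $L,\omega\ge1$, $\epsilon\ge0$, $\kappa\in(0,1/2)$, and positive $c_A,c_L,c_R,c_T$ with $c_L<c_T$ and $c_T+c_A<c_R<1/2$.

**Step 0.** Start. Take $y_1=x_1$, $g_1\in\partial f(x_1)$, $\check H_1\succ0$, $i_C=i_U=0$, and $k=1$.

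**Step 1.** Reset. Put $m=k$ and $(\tilde g_k,\tilde\alpha_k)=(g_k,0)$.

**Step 2.** Scaling and Correction. Put
$$\theta_k=D/\max[D,|\check H_k\tilde g_k|],\qquad \hat H_k=\theta_k\check H_k. \tag{1}$$
If $\tilde g_k^T\hat H_k\tilde g_k+2\tilde\alpha_k<\varrho|\tilde g_k|^2$ or $i_C=i_U=1$, make the *correction* $H_k=\hat H_k+\varrho I$. If not, put $H_k=\hat H_k$. Once at least $L$ corrections have been made, put $i_C=1$ permanently. Define
$$\varphi_k(g,\alpha)=g^TH_kg+2\alpha,\qquad w_k=\varphi_k(\tilde g_k,\tilde\alpha_k). \tag{2}$$

**Step 3.** Termination. Stop if $w_k\le\epsilon$.

**Step 4.** Line Search. Put $d_k=-H_k\tilde g_k$ and run the procedure below. Denote its final values of $t,y,g,\beta$ by $t_k,y_{k+1},g_{k+1},\beta_{k+1}$. Put $x_{k+1}=y_{k+1}$ in a descent step and $x_{k+1}=x_k$ in a null step.

**Step 5.** Branching. Put $u_k=g_{k+1}-g_m$. After a descent step, continue with Step 8.

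**Step 6.** Aggregation. Let $(\tilde g_{k+1},\tilde\alpha_{k+1})$ minimize $\varphi_k$ over the convex hull of $(g_m,0)$, $(g_{k+1},\beta_{k+1})$, and $(\tilde g_k,\tilde\alpha_k)$.

**Step 7.** SR1 Update. Put $v_k=H_ku_k-t_kd_k$. The update is accepted if $\tilde g_k^Tv_k<0$ and, in case $i_C=1$, also
$$\varrho|\tilde g_{k+1}|^2\le(\tilde g_{k+1}^Tv_k)^2/u_k^Tv_k,\qquad \varrho N\le|v_k|^2/u_k^Tv_k. \tag{3}$$
On acceptance, put $i_U=1$ and
$$\check H_{k+1}=H_k-v_kv_k^T/u_k^Tv_k. \tag{4}$$
On rejection, put $i_U=0$ and $\check H_{k+1}=H_k$. Increase $k$ by one and return to Step 2.

**Step 8.** Enlargement. Either pass to Step 9, or put $\check H_{k+1}=\mu H_k$ with some $\mu>1$, increase $k$ by one, and return to Step 1.

**Step 9.** BFGS Update. If $u_k^Td_k>\varrho$, put $i_U=1$ and
$$\check H_{k+1}=V_k^TH_kV_k+t_kd_kd_k^T/u_k^Td_k,\qquad V_k=I-u_kd_k^T/u_k^Td_k.$$
If not, put $i_U=0$ and $\check H_{k+1}=H_k$. Increase $k$ by one and return to Step 1.

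**Line Search Procedure.** Begin with $t_A=0$ and an initial stepsize $t=t_U>0$.

(i) Compute $y=x_k+td_k$, $g\in\partial f(y)$, and
$$\beta=\max\big[\,|f_k-f(y)+(y-x_k)^Tg|,\ \gamma|y-x_k|^\omega\big]. \tag{5}$$
Put $t_A=t$ if $f(y)\le f_k-c_Ttw_k$, and $t_U=t$ if not.

(ii) Exit with a descent step if
$$f(y)\le f_k-c_Ltw_k\quad\text{and}\quad[\,t\ge t_{\rm aux}\ \text{ or }\ \beta>c_Aw_k\,]. \tag{6}$$

(iii) Exit with a null step if
$$\beta-d_k^Tg\le c_Rw_k\quad\text{and}\quad(t-t_A)|d_k|\le D. \tag{7}$$

(iv) Repeat from (i) with some $t\in[t_A+\kappa(t_U-t_A),\,t_U-\kappa(t_U-t_A)]$.

Of the rule (1), we will use only that $\check H_k\succ0$ implies
$$0\prec\hat H_k\preceq\check H_k,\qquad|\hat H_k\tilde g_k|\le D+\varrho|\tilde g_k|. \tag{8}$$
The last term leaves room for the safeguard of Section 4.

## 3. Global Convergence of the Method

As in Ref. 1, we assume throughout that $f$ is locally Lipschitz, that the level set $X=\{x:f(x)\le f(x_1)\}$ is bounded, and that every line search is finite. After some elementary bounds, we show that $w_k$ stays away from zero near a nonstationary point (Lemma 3.2). Under the condition below, it cannot do so in an infinite series of null steps (Lemma 3.3). Theorem 3.1 follows by counting descent steps.

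**Condition (S).** Either there are infinitely many descent steps, or the following holds for all large $k$: if Step 2 is entered with $i_C=1$, $i_U=0$, and $\check H_k\succeq\varrho I$, then $\hat H_k\succeq\varrho I$.

**Lemma 3.1.** The matrices $\check H_k,\hat H_k,H_k$ are positive definite. If the $k$th step is null, then
$$\hat H_{k+1}\preceq\check H_{k+1}\preceq H_k. \tag{9}$$

**Proof.** By (8) and induction, it suffices to examine the two updates when $H_k\succ0$. The BFGS matrix is positive definite, because every $z\ne0$ satisfies $d_k^Tz\neq0$ or $V_kz=z$. For an accepted SR1 update, $u_k=H_k^{-1}v_k-t_k\tilde g_k$ and $\tilde g_k^Tv_k<0$ give
$$u_k^Tv_k>v_k^TH_k^{-1}v_k>0.$$
By the Cauchy inequality, $0\le(z^Tv_k)^2/u_k^Tv_k<z^TH_kz$ for all $z\ne0$. Thus $0\prec\check H_{k+1}\preceq H_k$. □

Since $\tilde\alpha_k\ge0$, Step 2 now yields
$$w_k\ge\varrho|\tilde g_k|^2,\qquad w_k\ge2\tilde\alpha_k\ge0. \tag{10}$$
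Hence $\{f_k\}$ is nonincreasing, and the points $x_k$ and $x_k+t_Ad_k$ lie in $X$. By (6) and (7), every $y_k$ is within distance $D$ of $X$. Let $G>0$ be a Lipschitz constant of $f$ on an open ball containing all these points. As $\tilde g_k$ is a convex combination of $g_1,\dots,g_k$, we obtain with the help of (8)
$$|g_k|\le G,\qquad|\tilde g_k|\le G,\qquad|d_k|\le\Delta:=D+2\varrho G. \tag{11}$$

**Lemma 3.2.** If $0\notin\partial f(\bar x)$, then there are $r,\delta>0$ such that
$$w_k\ge\delta\quad\text{whenever}\quad|x_k-\bar x|\le r. \tag{12}$$

**Proof.** By separation, there is a vector $p$ with $p^Tg>1$ for all $g\in\partial f(\bar x)$. By upper semicontinuity, there is $r>0$ such that this inequality holds for all $g\in\partial f(y)$ with $|y-\bar x|\le2r$. Consider the half-space
$$\Pi=\{(g,\alpha):p^Tg+K\alpha\ge1\},\qquad K=(1+|p|G)/(\gamma r^\omega).$$

Let $|x_k-\bar x|\le r$, and let $m$ be the index of the latest reset, so that $x_m=\dots=x_k$. Then $(g_m,0)\in\Pi$, because $g_m\in\partial f(x_k)$. Also $(g_j,\beta_j)\in\Pi$ for $m<j\le k$. Indeed, either $|y_j-x_k|\le r$ and then $p^Tg_j>1$, or (5) gives $K\beta_j\ge1+|p|G\ge 1-p^Tg_j$.

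Step 6 forms only convex combinations, so $(\tilde g_k,\tilde\alpha_k)\in\Pi$. By (10),
$$1\le p^T\tilde g_k+K\tilde\alpha_k\le|p|\sqrt{w_k/\varrho}+Kw_k/2,$$
which bounds $w_k$ below by a positive number independent of $k$. □

**Lemma 3.3.** If an infinite run satisfies (S) and has only finitely many descent steps, then $\liminf_{k\to\infty}w_k=0$.

**Proof.** (i) We claim that, for all large $k$,
$$w_{k+1}\le\varphi_k(\tilde g_{k+1},\tilde\alpha_{k+1}),\quad\text{i.e.,}\quad\tilde g_{k+1}^T(H_{k+1}-H_k)\tilde g_{k+1}\le0. \tag{13}$$
If there are finitely many corrections, this follows from (9). Otherwise, start from an iteration with a correction, late enough that $i_C=1$, only null steps remain, and the implication in (S) applies. There $H_k\succeq\varrho I$. We show that this inequality gives (13) and passes to $k+1$.

If the SR1 update is accepted, a correction follows, so $\varrho I\preceq H_{k+1}\preceq\check H_{k+1}+\varrho I$. Then (4) and the first inequality in (3) give (13). If it is rejected, then $\check H_{k+1}=H_k$, and (S) gives $\hat H_{k+1}\succeq\varrho I$. Hence no correction is made, and $\varrho I\preceq H_{k+1}\preceq H_k$.

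(ii) By (9), $H_{k+1}\preceq H_k+\varrho I$ for large $k$. In view of (11), there is therefore $M>0$ such that $q_k=g_{k+1}-\tilde g_k$ satisfies $q_k^TH_kq_k\le Mk$ for all $k$.

For $\lambda\in[0,1]$, the pair $(1-\lambda)(\tilde g_k,\tilde\alpha_k)+\lambda(g_{k+1},\beta_{k+1})$ is feasible in Step 6. Put $c=1-2c_R>0$. For large $k$, relations (13), (7), and (2) give
$$\begin{aligned}w_{k+1}&\le w_k+2\lambda(\beta_{k+1}-d_k^Tg_{k+1})-2\lambda(\tilde g_k^TH_k\tilde g_k+\tilde\alpha_k)+\lambda^2q_k^TH_kq_k\\&\le w_k-c\lambda w_k+\lambda^2Mk.\end{aligned}$$
If $w_k\ge\delta>0$ for all large $k$, the choice $\lambda=c\delta/(2Mk)$ is eventually admissible and yields
$$w_{k+1}\le w_k-c^2\delta^2/(4Mk).$$
Since $\sum1/k=\infty$, this contradicts $w_k\ge0$. □

**Theorem 3.1.** Let $f$ be locally Lipschitz, let $X$ be bounded, and let every line search be finite. In any infinite run of Algorithm 2.1 satisfying (S), all cluster points of $\{x_k\}$ are stationary.

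**Proof.** Let $\bar x$ be a nonstationary cluster point. Take $r,\delta$ from Lemma 3.2 and put $U=\{x:|x-\bar x|\le r\}$. Consider a descent step from a point $x_k\in U$. If $t_k<t_{\rm aux}$, then $t_k^\omega\le t_k$, and (6), (5), and (11) give
$$c_A\delta<\beta_{k+1}\le Bt_k,\qquad B:=\max[2G\Delta,\gamma\Delta^\omega].$$
Thus every descent step from $U$ lowers $f$ by at least $c_L\delta\min[t_{\rm aux},c_A\delta/B]$. Since $f$ is bounded on $X$, there are only finitely many such steps.

As $\bar x$ is a cluster point, some iterate $x_k$ lies in $U$ after all of them. The step from it is null, so $x_{k+1}=x_k\in U$. By induction, all later steps are null, and $w_j\ge\delta$ for all $j\ge k$. This contradicts Lemma 3.3. □

**Remark 3.1.** If the algorithm stops with $w_k=0$, then $x_k$ is stationary, by Lemma 3.2 with $\bar x=x_k$. If $\epsilon>0$, there is no infinite run satisfying (S). Such a run would have a cluster point at which (12) holds with $\delta=\epsilon$, and the last proof derived its contradiction from (12) alone.

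## 4. Implementation

Condition (S) holds whenever $\theta_k=1$ for all large $k$. It can be enforced in every run by scaling toward $\varrho I$ instead of toward zero. When Step 2 is entered with $i_C=1$ and $i_U=0$, replace the second formula in (1) by
$$\hat H_k=\theta_k\check H_k+(1-\theta_k)\varrho I. \tag{14}$$
This changes nothing in an iteration with $\theta_k=1$.

**Theorem 4.1.** Let $f$ be locally Lipschitz, let $X$ be bounded, and let every line search be finite. In any infinite run of Algorithm 2.1 with the safeguard (14), all cluster points of $\{x_k\}$ are stationary. If $\epsilon>0$, the safeguarded algorithm stops after finitely many iterations.

**Proof.** It suffices to verify (8) and (S), for then Section 3 applies unchanged. The second part of (8) follows from the triangle inequality.

We show by induction that $H_k\succeq\varrho I$ whenever Step 2 is left with $i_C=1$. The first such iteration contains a correction, and so does each later one entered with $i_U=1$. In a later one entered with $i_U=0$, the matrix $\check H_k$ equals $H_{k-1}$ or $\mu H_{k-1}$. Hence $\check H_k\succeq\varrho I$, and (14) gives
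$$\varrho I\preceq\hat H_k\preceq\check H_k.$$
This completes the induction and proves both (S) and the first part of (8). □

The second test in (3), which bounds the traces in Ref. 1, was never used. Both theorems remain valid if it is deleted.

## 5. Numerical Example

We show that (S) cannot be omitted from Theorem 3.1. All numbers below are exact. Let $N=2$, $f(x)=|x|$, $e=(1,0)^T$, $x_1=0.05e$, and $\check H_1=I$. Use the original scaling (1) with
$$D=0.1,\quad\varrho=0.9,\quad L=1,\quad\gamma=10,\quad\omega=1,\quad\epsilon=0,$$
$$t_{\rm aux}=0.1,\quad c_A=0.1,\quad c_L=0.2,\quad c_T=0.25,\quad c_R=0.4,$$
and start each line search from $t=t_{\rm aux}$. All these choices are admissible in Algorithm 2.1 of Ref. 1. Its remaining parameters play no role.

**Iteration 1.** We have $(\tilde g_1,\tilde\alpha_1)=(e,0)$ and $\hat H_1=0.1I$. Since $0.1<\varrho$, a correction is made. Thus $H_1=I$, $i_C=1$, $w_1=1$, and $d_1=-e$.

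The first trial gives $y_2=-0.05e$, $g_2=-e$, and $\beta_2=1$. The function does not decrease, so $t_A=0$ and (6) fails. The inequalities (7) read $0\le0.4$ and $0.1\le0.1$, and the step is null.

Step 6 minimizes $(1-2\lambda)^2+2\lambda$, where $\lambda$ is the weight of $(g_2,\beta_2)$. Hence $\lambda=1/4$ and $(\tilde g_2,\tilde\alpha_2)=(e/2,1/4)$. Finally, $u_1=-2e$ and $v_1=-1.9e$, so $|v_1|^2/u_1^Tv_1=0.95<\varrho N$. The update is rejected, and $\check H_2=I$.

**Iteration 2.** Now $\hat H_2=0.2I$. No correction is made, because $i_U=0$ and
$$\tilde g_2^T\hat H_2\tilde g_2+2\tilde\alpha_2=0.55\ge\varrho/4.$$
Thus $H_2=0.2I$, $w_2=0.55$, and $d_2=-0.1e$.

The first trial gives $y_3=0.04e$, $g_3=e$, and $\beta_3=0.1$. The decrease $0.01$ is less than $c_Ltw_2=0.011$, so $t_A=0$ and (6) fails. The inequalities (7) read $0.2\le0.22$ and $0.01\le0.1$, and the step is null.

With weights $\lambda_2$ for $(g_3,\beta_3)$ and $\lambda_3$ for $(\tilde g_2,\tilde\alpha_2)$, Step 6 minimizes
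$$0.2(1-\lambda_3/2)^2+0.2\lambda_2+0.5\lambda_3=0.2+0.2\lambda_2+0.3\lambda_3+0.05\lambda_3^2.$$
Hence $\lambda_2=\lambda_3=0$ and $(\tilde g_3,\tilde\alpha_3)=(e,0)$. Finally, $u_2=0$ and $v_2=0.01e$, so $\tilde g_2^Tv_2>0$. The update is rejected, and $\check H_3=0.2I$.

In iteration 3, the scaling gives $\hat H_3=0.1I$ and the correction gives $H_3=I$. This reproduces iteration 1, and the two iterations alternate forever. Therefore $x_k=0.05e$ for all $k$, although $\partial f(0.05e)=\{e\}$. The function is convex, its level sets are bounded, and every line search ends at its first trial. The implication in (S) fails at each even $k$.

The example needs an active scaling. It casts no doubt on the computations reported in Ref. 1, where $D=10^{50}$.
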